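# A Short Proof of the Utility Bound for Adaptive Private Model Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Patel, Shokri and Zick designed an adaptive protocol that explains a black-box model by noisy gradient descent and saves privacy budget by reusing earlier explanations. Their main theorem bounds the utility loss of every explanation by $O(\log T/\sqrt T)$, even when far fewer than $T$ iterations are run. We give a short, self-contained proof. Its core is a backward induction whose step adds two instances of the induction hypothesis, and the resulting inequality handles cold and warm starts together. We make explicit two conditions, on the noise level and on the learning rate, and show that the theorem is false without them.

## 1 Introduction

An explanation of a model's decision is computed from data, and can therefore reveal that data. Patel, Shokri and Zick [9] address this by fitting local linear explanations with *noisy projected gradient descent*. Each iteration costs privacy budget, so their main algorithm is *adaptive*. It copies the explanation of a nearby query when it can. Otherwise it starts from an earlier explanation and shortens the run according to the gradient there.

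The main guarantee for this algorithm, [9, Theorem 4.5], says that neither shortcut harms the rate of convergence. Its proof passes through five intermediate results and imports the last-iterate theorem of Shamir and Zhang [10]. That theorem needs a bound on all the gradients of the run, so a small initial gradient has to be tracked along the whole trajectory. We show that neither the imported theorem nor the tracking is needed.

### 1.1 Our Contributions

We prove the utility theorem (Theorem 4.3 below) using only convexity and basic properties of Euclidean projection. There are two ingredients.

The first is a *last-iterate inequality* that compares the output with an arbitrary point $u$. We derive it from the standard one-step inequality in three displayed lines. Taking $u$ to be the optimum handles long runs, and taking $u$ to be the starting point handles short ones. The second is a *Lipschitz bound in the query point*, obtained by differentiating once. It handles copied explanations.

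The printed theorem leaves two matters implicit. It needs a bound on the noise, which [9] assumes in the surrounding discussion in the form $\sqrt n\sigma\le1$. Our bound holds at every noise level and gives the stated rate under a weaker assumption. The theorem also needs a stable learning rate. We keep the schedule $\eta_t\propto1/\sqrt t$ and cover the constant proposed in [9], replacing it only when the steps would still be too large halfway through the run. Section 5 gives counterexamples when either condition is dropped.

### 1.2 Related Work

We know of no other proof of [9, Theorem 4.5]. The original argument also has a gap: its gradient recursion [9, Appendix E] omits the projection and presumes small steps.

The last-iterate inequality itself is not new. The use of an iterate as a comparator is taken from Shamir and Zhang [10], who sum over suffixes of the run and then compare successive suffix averages; see [4] for general schedules. Zamani and Glineur [11] and Liu and Zhou [7] instead construct a weighted auxiliary sequence of comparators. Up to constants, [7, Lemma 4.2] has the form of our Theorem 3.2.

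The closest work is by Condat and Richtárik [3], who build on Grimmer and Shen [5]; see also [8]. Their potential is the Moreau envelope whose parameter is twice the sum of the remaining steps. They obtain exact constants through an interpolation and sum-of-squares certificate. Minimizing our bound over $u$ gives the same envelope with half their parameter, so our constants are weaker. In exchange, our derivation uses no suffix averages, auxiliary sequence, proximal points or certificate. Our contribution is this arrangement of the argument and the short route from it to the theorem of [9].

## 2 Problem Statement

| Notation | Description |
|---:|:---|
| $m,\ n$ | number of records and of features |
| $\mathcal C,\ \Pi$ | Euclidean unit ball and projection onto it |
| $T,\ N$ | maximal and actual number of iterates |
| $\sigma$ | standard deviation of each noise coordinate |
| $\beta$ | gradient norm at the starting point |

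Logarithms are natural, and $T\ge3$ is an integer. As in [9], the weight parameter $c>0$ is a constant, on which $O(\cdot)$ may depend.

### 2.1 Model Explanations

The dataset $\mathcal X$ consists of $m$ records $x\in\mathbb R^n$ with labels $f(x)\in[-1,1]$. The local loss of an explanation $\phi\in\mathcal C$ at a query $z$ is
$$
\mathcal L_z(\phi)=\frac1m\sum_{x\in\mathcal X}\alpha(\|x-z\|)\big(\phi^\top(x-z)-f(x)\big)^2,
\qquad
\alpha(s)=\min\Big\{1,\frac{c}{2s(1+s)}\Big\}.
$$
Let $r>0$ solve $2r(1+r)=c$, so that $\alpha=1$ on $[0,r]$.

A summand with $s=\|x-z\|$ is convex in $\phi$. Its gradient has norm at most $2\alpha(s)s(1+s)\le c$ on $\mathcal C$, and its Hessian has norm $2\alpha(s)s^2\le c$. Hence
$$
\|\nabla\mathcal L_z\|\le c\ \text{ on }\mathcal C,\qquad 0\preceq\nabla^2\mathcal L_z\preceq cI. \tag{1}
$$

### 2.2 Evaluation Metrics

The *utility loss* of a random explanation is
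$$
\mathcal E(\phi,z)=\mathbb E\,\mathcal L_z(\phi)-\min_{\mathcal C}\mathcal L_z .
$$
The dataset and the queries are arbitrary and fixed, and the expectation is over the algorithm's randomness. Since $\mathcal C$ has diameter $2$, convexity gives, for every $\phi\in\mathcal C$,
$$
\mathcal L_z(\phi)-\min_{\mathcal C}\mathcal L_z\le2\|\nabla\mathcal L_z(\phi)\|. \tag{2}
$$

## 3 A Basic Bound for Noisy Gradient Descent

Fix a query $z$ and write $\mathcal L=\mathcal L_z$. The procedure DPGD-Explain of [9] starts at $\phi_1\in\mathcal C$, computes
$$
\phi_{t+1}=\Pi\big(\phi_t-\eta_t(\nabla\mathcal L(\phi_t)+Z_t)\big),\qquad 1\le t<N,
$$
with independent $Z_t\sim\mathcal N(0,\sigma^2I)$, and returns $\phi_N$. In this section $b$ is any number with $b\ge\sqrt n\sigma$, so that $\mathbb E\|Z_t\|^2\le b^2$.

### 3.1 From One Step to the Last Iterate

We start from a standard inequality (compare [1, 6]).

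**Lemma 3.1 (One Step).** *Let $\phi,u\in\mathcal C$, and let $\phi'$ result from one step of size $0<\eta\le1/c$ from $\phi$. Then*
$$
\mathbb E\Big[\eta\mathcal L(\phi')+\tfrac12\|\phi'-u\|^2\Big]\le\eta\mathcal L(u)+\tfrac12\|\phi-u\|^2+\eta^2b^2 .
$$

*Proof.* See Appendix A. ∎

Let $F_k(\phi)$ be the expected value of $\mathcal L(\phi_N)$ when the run is started from $\phi$ at time $k$. Put
$$
S_k=\sum_{t=k}^{N-1}\eta_t,\qquad R_k=b^2\sum_{t=k}^{N-1}\frac{\eta_t^2}{S_t}.
$$

**Theorem 3.2 (Last Iterate).** *Let $1\le k<N$, and suppose $0<\eta_t\le1/c$ for $k\le t<N$. Then for all $\phi,u\in\mathcal C$,*
$$
F_k(\phi)\le\mathcal L(u)+\frac{\|\phi-u\|^2}{2S_k}+R_k. \tag{3}
$$
*In particular, if $2\le N\le T$ and $\eta_t=\kappa/\sqrt t$ with $3c^2\kappa^2\le N$, then from any starting point*
$$
\mathcal E(\phi_N,z)\le\frac{4/\kappa+6\kappa b^2\log T}{\sqrt N}. \tag{4}
$$

*Proof.* See Appendix B. ∎

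The idea is that (3) can be used twice at the next iterate $\phi'$. Comparing $\phi'$ with itself produces $\mathcal L(\phi')$, and comparing it with $u$ produces $\|\phi'-u\|^2$. These are the two terms that Lemma 3.1 controls.

### 3.2 Guarantees for the Non-Adaptive Mechanism

Theorem 3.2 uses only (1), so it holds for every weight with $0\le\alpha(s)\le c/(2s(1+s))$. It therefore also yields the baseline result [9, Theorem 3.2]. We record this corollary but do not use it later.

**Corollary 3.3 (Non-Adaptive Mechanism).** *Let $c=1$, $0<\epsilon\le1$, $\lambda=\log(e+1/\delta)$ and $T_0=m^2\epsilon^2/(32n\lambda^2)$. Take $N=T\le\min\{T_0,1/\delta\}$, a constant $\kappa\in(0,1]$, steps $\eta_t=\kappa/\sqrt t$, and*
$$
\sigma^2=\frac{16T}{m^2\epsilon^2}\log\Big(e+\frac{\sqrt T\epsilon}{\delta}\Big)\log\frac T\delta .
$$
*The output is $(\epsilon,\delta)$-differentially private and has utility loss $O(\log T/\sqrt T)$. When $T=T_0$, this is $O(\lambda\sqrt n\log m/(m\epsilon))$.*

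*Proof.* See Appendix F. ∎

## 4 The Adaptive Mechanism

### 4.1 Copying the Explanation of a Nearby Query

The following lemma takes the place of [9, Lemma 4.1 and Theorem 4.2].

**Lemma 4.1 (Nearby Queries).** *Let $K=2(1+r)^3/r$. For all queries $z,v$ and every random $\phi\in\mathcal C$,*
$$
\mathcal E(\phi,v)\le\mathcal E(\phi,z)+2K\|v-z\|.
$$

*Proof.* See Appendix C. ∎

### 4.2 Starting from an Earlier Explanation

Given a nominal constant $\kappa>0$, define the *guarded learning rate* by
$$
\eta_t=\frac{\kappa}{\sqrt t}\quad\text{if }3c^2\kappa^2\le N,
\qquad\qquad
\eta_t=\frac1{c\sqrt t}\quad\text{otherwise}. \tag{5}
$$
The first case is covered by (4). The next lemma shows that the second case arises only when the starting point is already good enough.

**Lemma 4.2 (Short Runs).** *Let $2\le N\le T$, $\beta=\|\nabla\mathcal L_z(\phi_1)\|$ and $b=\max\{\beta,\sqrt n\sigma\}$. Suppose that*
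$$
\kappa b\le\sqrt{N/T}. \tag{6}
$$
*Then in the second case of (5), $\mathcal E(\phi_N,z)\le10c/\sqrt T$.*

*Proof.* See Appendix D. ∎

### 4.3 Utility of the Adaptive Protocol

We now recall the protocol [9, Algorithms 2 and 3]. From per-query privacy parameters $(\epsilon_{\min},\delta_{\min})$ it sets
$$
\epsilon_{ite}=\frac{\epsilon_{\min}}{\sqrt{8T\log(2/\delta_{\min})}},\qquad
\sigma_{\min}=\frac{\sqrt{2\log(2.5T/\delta_{\min})}}{m\epsilon_{ite}},\qquad
d=\frac{\log T}{\sqrt T}.
$$
Call a query *fresh* if it is answered by running gradient descent. Queries are handled as follows.

1. The first query is fresh, with an arbitrary starting point, $\sigma=\sigma_{\min}$ and $N=T$.
2. A query within distance $d$ of an earlier fresh query receives that query's explanation. If there are several, we take the earliest.
3. Every other query is fresh. It starts from an earlier explanation chosen by the exponential mechanism and uses $\sigma=\max\{\beta/\sqrt n,\sigma_{\min}\}$. With $a=\log(1/(\sqrt n\sigma))/\log\log T$, it takes $N=\lceil(\sqrt n\sigma)^{1-1/(2a)}T\rceil$ if $a>1/2$, and $N=T$ otherwise.

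The protocol halts when its total budget is spent. This only truncates the list of outputs, so we analyze the untruncated list.

For a fresh query put $b=\max\{\beta,\sqrt n\sigma\}$ and $q=b\sqrt{\log T}$. The pseudocode of [9] does not fix the learning rate, and [9, Lemma 4.3] asserts that a suitable constant exists. We treat two nominal constants:
$$
\kappa_*=\frac1q\sqrt{\frac NT},
\qquad\quad
\kappa_0=\bigg(\frac{A+\sqrt{A^2+12n\sigma^2\ell}}2\bigg)^{-1/2},\quad A=n\sigma^2+\beta^2 .
$$
The first gives the shortest proof and the better bound. The second is the one proposed in [9, Appendix E], where $\ell$ may be read as either $\log T$ or $\log N$.

**Theorem 4.3 (Utility Loss).** *Let $\nu=\sqrt n\,\sigma_{\min}$, and let $\phi^{Priv}(z_1),\dots,\phi^{Priv}(z_h)$ be the outputs of the protocol with learning rate (5). The following hold for every $j$.*

*(a) With $\kappa=\kappa_*$,*
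$$
\mathcal E(\phi^{Priv}(z_j),z_j)=O\Big(\frac{\log T+\nu\sqrt{\log T}}{\sqrt T}\Big).
$$
*This is $O(\log T/\sqrt T)$ whenever $\nu=O(\sqrt{\log T})$. Moreover, if $m>n/\epsilon_{ite}$ and $T=\lceil\sqrt m\rceil$, with $\delta_{\min}$ fixed or inverse polynomial in $m$, then*
$$
\mathcal E(\phi^{Priv}(z_j),z_j)=O\big(\log m/m^{1/4}\big).
$$

*(b) With $\kappa=\kappa_0$, the utility loss is $O((1+\nu)\log T/\sqrt T)$. Thus the same two rates hold when $\nu=O(1)$.*

*Proof.* See Appendix E. ∎

The proof does not depend on how the starting point is selected. For $\nu=O(1)$, it also shows that fresh queries in part (a) have the smaller loss $O(\sqrt{\log T/T})$.

## 5 Necessity of the Two Conditions

Read with no restriction on the noise, or with the constant $\kappa_0$ in every run, [9, Theorem 4.5] fails already for a single query in one dimension.

**Proposition 5.1 (Counterexamples).** *Let $n=c=1$.*

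*(a) With the unguarded rate $\eta_t=\kappa_0/\sqrt t$, there are instances with $T=\sqrt m\to\infty$, $m>n/\epsilon_{ite}$ and $\nu\to0$ whose utility loss tends to $1/4$.*

*(b) Fix $T$, $m$ and $\delta_{\min}$, and let $\epsilon_{\min}\to0$. For any learning rate that depends on the data only through $\beta$, the worst-case utility loss is at least $1/4-o(1)$.*

*Proof.* See Appendix G. ∎

## 6 Broader Impact

Proposition 5.1(a) matters for implementations. More data means less noise, which can increase $\kappa_0$ until the iteration is unstable. The test in (5) prevents this.

Theorem 4.3, like the theorem it reproves, concerns utility only. The protocol chooses its parameters from the unperturbed value $\beta$, and we make no claim about its privacy accounting. We also do not address the training-data results of [9].

## 7 Conclusions

The utility of the adaptive protocol follows from one inequality for gradient descent, used with two different comparators, and a Lipschitz bound in the query. The initial gradient serves only to certify that a short run begins at a good point, so it never has to be followed along the trajectory.

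## A Proof of Lemma 3.1

Write $g=\nabla\mathcal L(\phi)$ and $\phi'=\Pi(\phi-\eta(g+Z))$. By (1) and $\eta\le1/c$,
$$
\eta\big(\mathcal L(\phi')-\mathcal L(u)\big)\le\eta\langle g,\phi'-u\rangle+\tfrac12\|\phi'-\phi\|^2 .
$$
The optimality condition for the projection gives
$$
\eta\langle g+Z,\phi'-u\rangle\le\langle\phi-\phi',\phi'-u\rangle
=\tfrac12\big(\|\phi-u\|^2-\|\phi'-u\|^2-\|\phi'-\phi\|^2\big).
$$
After adding these, it remains to show $\mathbb E\langle Z,u-\phi'\rangle\le\eta b^2$. Since $\mathbb EZ=0$, we may replace $u$ in this expectation by the deterministic point $\Pi(\phi-\eta g)$. That point is within $\eta\|Z\|$ of $\phi'$, because $\Pi$ is nonexpansive. The expectation is therefore at most $\eta\,\mathbb E\|Z\|^2\le\eta b^2$. ∎

## B Proof of Theorem 3.2

For $k=N-1$, inequality (3) is Lemma 3.1 divided by $\eta_{N-1}$. Suppose (3) holds at time $k+1$ for all pairs of points, and let $\phi'$ be the result of step $k$ from $\phi$. For each value of $\phi'$, apply the hypothesis to the pairs $(\phi',\phi')$ and $(\phi',u)$:
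$$
\begin{aligned}
\eta_k\,\big(F_{k+1}(\phi')-R_{k+1}\big)&\le\eta_k\,\mathcal L(\phi'),\\
S_{k+1}\big(F_{k+1}(\phi')-R_{k+1}\big)&\le S_{k+1}\mathcal L(u)+\tfrac12\|\phi'-u\|^2 .
\end{aligned}
$$
Add these and take expectations. Since $\mathbb EF_{k+1}(\phi')=F_k(\phi)$, Lemma 3.1 gives
$$
S_k\big(F_k(\phi)-R_{k+1}\big)\le S_k\mathcal L(u)+\tfrac12\|\phi-u\|^2+\eta_k^2b^2 .
$$
Dividing by $S_k$ proves (3).

For (4), let $u$ minimize $\mathcal L$ on $\mathcal C$, and take $k=\lfloor N/2\rfloor\ge N/3$. For $k\le t<N$ we have $\eta_t^2\le3\kappa^2/N\le1/c^2$ and $S_t\ge(N-t)\kappa/\sqrt N$. Whatever the value of $\phi_k$, the last two terms of (3) therefore sum to at most
$$
\frac4{\kappa\sqrt N}+\frac{3\kappa b^2}{\sqrt N}\sum_{i=1}^{N-k}\frac1i .
$$
The harmonic sum is at most $1+\log N\le2\log T$. ∎

## C Proof of Lemma 4.1

Fix $\phi\in\mathcal C$ and $|y|\le1$, and let $H(w)=\alpha(\|w\|)(\phi^\top w-y)^2$. The formula for $\alpha$ gives $\alpha(s)(1+s)^2\le(1+r)^2$ for all $s$, and $|\alpha'(s)|\le2\alpha(s)/r$ for $s\ne r$. So for $s=\|w\|\ne r$,
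$$
\|\nabla H(w)\|\le|\alpha'(s)|(1+s)^2+2\alpha(s)(1+s)\le(2/r+2)(1+r)^2=K .
$$
The function $H$ is continuous, and a segment meets the sphere $\|w\|=r$ at most twice. Hence $H$ is $K$-Lipschitz. Averaging over the records gives $|\mathcal L_v-\mathcal L_z|\le K\|v-z\|$ on $\mathcal C$. Both the expected loss and the minimal loss thus change by at most $K\|v-z\|$. ∎

## D Proof of Lemma 4.2

Combining $N<3c^2\kappa^2$ with (6) gives $b<c\sqrt{3/T}$. All steps are at most $1/c$, so (3) applies with $k=1$ and $u=\phi=\phi_1$. Since $S_t\ge\eta_t$, we have $R_1\le b^2S_1\le2b^2\sqrt T/c$. By (2),
$$
\mathcal E(\phi_N,z)\le2\beta+R_1\le2b+\frac{2b^2\sqrt T}c\le\frac{(2\sqrt3+6)c}{\sqrt T}\le\frac{10c}{\sqrt T}.\qquad∎
$$

## E Proof of Theorem 4.3

Which queries are fresh, and which explanation each other query copies, depends only on the query sequence. By Lemma 4.1, copying adds at most $2Kd=O(\log T/\sqrt T)$ to the loss. It therefore suffices to treat a fresh query. We condition on everything that precedes its run.

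By (1), $b\le\max\{c,\nu\}$. In step 3 of the protocol, $b=\sqrt n\sigma=(\log T)^{-a}$. Thus $a>1/2$ exactly when $q<1$, and in that case $b^{1-1/(2a)}=q$. So every fresh query satisfies
$$
\frac{q}{1+q}\,T\le\min\{1,q\}\,T\le N\le T. \tag{7}
$$
If $N=1$, then $\beta\le q\le1/T$, and (2) bounds the loss by $2/T$. Assume $N\ge2$. Whenever (6) holds, (4) and Lemma 4.2 bound the loss by
$$
\max\Big\{\frac{4/\kappa+6\kappa q^2}{\sqrt N},\ \frac{10c}{\sqrt T}\Big\}. \tag{8}
$$

**(a)** The constant $\kappa_*$ satisfies (6) because $b\le q$. By (7), the first entry of (8) is
$$
\frac{4q\sqrt T}N+\frac{6q}{\sqrt T}\le\frac{4+10q}{\sqrt T}.
$$
Since $q\le\max\{c,\nu\}\sqrt{\log T}$, the first claim follows. If $m>n/\epsilon_{ite}$, then $\nu^2<2\log(2.5T/\delta_{\min})$. For $T=\lceil\sqrt m\rceil$ this is $O(\log m)$, which gives the second claim.

**(b)** Since $b^2\le A\le2b^2$ and $\log2\le\ell\le\log T$,
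$$
\max\{b^2,\sqrt n\sigma\}\le\kappa_0^{-2}\le A+\sqrt3\,q\le2q(1+q).
$$
The lower bound gives (6). This is immediate if $N=T$. If $N<T$, then $\sqrt n\sigma=b$ and $q<1$, so $\kappa_0^2b^2\le b\le q\le N/T$. The upper bound, (7) and (6) now show that the first entry of (8) is at most
$$
\frac{4\sqrt2\,(1+q)+6b\log T}{\sqrt T}=O\Big(\frac{(1+\nu)\log T}{\sqrt T}\Big).\qquad∎
$$

## F Proof of Corollary 3.3

Since $T\le1/\delta$ and $\epsilon\le1$, the two logarithms in $\sigma^2$ are at most $3\lambda/2$ and $2\lambda$. With $T\le T_0$ this gives $n\sigma^2\le3/2$, and (4) yields both utility bounds.

For privacy we use the following result of [2]. An adaptive composition of at most $T$ Gaussian mechanisms, each with $\ell_2$-sensitivity $\Delta$ and noise $\mathcal N(0,\sigma^2I)$, is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differentially private, where $\rho=T\Delta^2/(2\sigma^2)$.

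Here $\sigma$ is a public parameter, and the gradient is an average of vectors of norm at most $1$. Removing one of $m$ records changes it by at most $\Delta=2/m$. Hence $\rho\le\epsilon^2/(8\log(T/\delta))$, and the privacy parameter is at most $\epsilon^2/8+\epsilon/\sqrt2<\epsilon$. ∎

## G Proof of Proposition 5.1

In both parts the only query is $z=0$, the starting point is $\phi_1=0$, and $N=T$.

**(a)** Fix $\epsilon_{\min}$ and $\delta_{\min}$, and let $m=T^2$ with $T$ even. Place half the records at $1$ and half at $-1$, all with label $1$. Then $\mathcal L(\phi)=(1+\phi^2)/4$ and $\beta=0$, while
$$
\epsilon_{ite}=\Theta(T^{-1/2}),\qquad\sigma=\Theta(T^{-3/2}\sqrt{\log T}),\qquad\kappa_0=\Theta(T^{3/4}/\sqrt{\log T}).
$$
For large $T$, we thus have $m>n/\epsilon_{ite}$, and $\eta_t\ge8$ for all $t<T$.

Put $\tau=2\sigma\sqrt{\log T}$. With probability tending to $1$, all $|Z_t|\le\tau$ by a union bound, and $|\phi_2|=\min\{1,\kappa_0|Z_1|\}\ge8\tau$. On this event, $|\phi_t|\ge8\tau$ implies
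$$
\big|\phi_t-\eta_t(\phi_t/2+Z_t)\big|\ge(3\eta_t/8-1)|\phi_t|\ge2|\phi_t|.
$$
By induction, $|\phi_T|\ge\min\{1,2^{T+1}\tau\}=1$ for large $T$. The utility loss therefore tends to $1/4$.

**(b)** Place all records at $1$, with a common label $y\in\{-1,1\}$. The two losses $(\phi-y)^2/4$ take values in $[0,1]$ on $\mathcal C$, have minimum $0$, and sum to at least $1/2$. Both instances have $\beta=1/2$, so they use the same steps.

Their gradients differ by $1$ at every point, so the laws of the noisy gradients at a common point are within total variation distance $1/\sigma$. Coupling the steps one at a time shows that the output laws are within $T/\sigma$, which tends to $0$. The two utility losses thus sum to at least $1/2-o(1)$. ∎
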